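# When Is One Geodesic Complex Enough?

Claude

*Autonomous unpublished manuscript*

## Abstract

The geodesic complex of Dey and Li is the Rips complex of the shortest path metric in the $\delta$-neighborhood graph of an $\varepsilon$-sample of a closed manifold $M\subset\mathbb R^d$. If $\delta\ge4\varepsilon$ is small relative to the reach, a nested pair of these complexes gives the homology of $M$ at scales up to a fixed fraction of the convexity radius. We show that the pair cannot be replaced by one complex. For every ratio $\delta/\varepsilon\ge 4$, some high dimensional manifold has arbitrarily fine samples whose geodesic complex has spurious homology, at a scale that can be made an arbitrarily small fraction of the convexity radius. In dimension $m$, one complex does suffice up to a third of the convexity radius, once the relative errors of sampling and of the graph metric are below a constant times $\log m/m$. With exact geodesic distances, a *lower* curvature bound $-\Lambda^2$ can take the place of the dimension. At any scale $\alpha$ below half the convexity radius, $\varepsilon<\alpha/(18+8\Lambda\alpha)$ suffices. For large $\Lambda\alpha$, this is optimal among dimension-free conditions up to a factor $O(\log^2(\Lambda\alpha))$.

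## 1 Introduction

A manifold $M\subset\mathbb R^d$ has an extrinsic scale, its reach $\rho$, and an intrinsic one, its convexity radius $\rho_c$. The second can be far larger than the first. The geodesic complex $\mathcal G^\alpha_\delta(P)$ of Dey and Li [6] separates their roles. Only the short hops, of length at most $\delta$, must respect the reach, while the scale $\alpha$ of the simplices is limited by $\rho_c$. Following Chazal and Oudot [5], they prove for an $\varepsilon$-sample $P$ that the image of $H_*(\mathcal G^{\alpha}_\delta(P))\to H_*(\mathcal G^{40\alpha/9}_\delta(P))$ is isomorphic to $H_*(M)$ whenever
$$4\varepsilon\le\delta\le\rho/4,\qquad 4\varepsilon\le\alpha\le\tfrac{81}{400}\rho_c. \tag{1}$$
We ask whether the second complex is needed in this range.

Other work suggests that it might not be. Hausmann [12] showed that the Rips complex of the whole manifold has its homotopy type at small scales, and this holds up to the convexity radius; see Mémoli and Wang [19]. Latschev [17] extended Hausmann's theorem to samples. Quantitative versions were given by Attali, Lieutier and Salinas [1] for Euclidean distances, by Majhi [18] for intrinsic distances, and by Komendarczyk, Majhi and Tran [15] for graph distances. Komendarczyk [14] recently reduced such theorems to an inequality of Jung type between circumradius and diameter.

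In the intrinsic results, however, that inequality comes from an upper bound $\kappa$ on the curvature, as in Lang and Schroeder [16]. When $\kappa>0$, the scale is then limited to $\pi/(4\sqrt\kappa)$, which may be comparable to the reach. Guarantees for pairs of complexes [6, 9] have no such limit.

We show that this difference is real. Theorem 5.2 gives samples that satisfy (1), with any prescribed ratio $\delta/\varepsilon\ge4$, whose geodesic complex has the wrong homology. The dimension of the manifold grows with this ratio. By Theorem 3.2 it must do so: in a fixed dimension, one complex is correct up to scale $\rho_c/3$ as soon as the sample and the graph metric are accurate enough.

We also determine, up to logarithms, the best dimension-free sampling condition for exact geodesic distances below $\rho_c/2$. Suppose that the curvature is at least $-\Lambda^2$ and that $\Lambda\alpha$ is large. Then a spacing of order $1/\Lambda$ suffices (Theorem 3.1), and a spacing of order $\log^2(\Lambda\alpha)/\Lambda$ can fail in high dimension (Theorem 5.1). In particular, no condition of the form $\varepsilon\le c\alpha$, $\alpha\le c\rho_c$ with an absolute constant $c$ guarantees the homotopy type. So the curvature hypothesis in [15, 18] cannot simply be deleted.

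Section 2 proves Jung inequalities that need no upper curvature bound, and Section 3 derives the positive results. Section 4 constructs manifolds for which the dimension-free inequality is nearly tight. Section 5 finds spurious cycles in their samples. Section 6 lists what remains open.

## 2 Geodesics

Let $M$ be a smooth, closed, connected Riemannian manifold of dimension $m\ge2$, with sectional curvature at least $-\Lambda^2$, where $\Lambda>0$. We write $d_M$ for its distance and $d_p=d_M(p,\cdot)$. The unit vector at $z$ that points along the minimizing geodesic to $p$ is $v_{zp}$.

### 2.1 Geodesic radii

The convexity radius $\rho_c$ is the largest number such that all balls of smaller radius are strongly convex. The injectivity radius is at least $2\rho_c$.

Along a unit speed geodesic, the normal Jacobi fields that vanish at the initial point satisfy $\dot J=UJ$. Here $U$ is the shape operator of the spheres about that point, and it solves the Riccati equation $\dot U+U^2+\mathsf R=0$, where $\mathsf R$ is the curvature operator. We use two standard comparisons [8]. Two solutions of this equation keep their order. If the curvature is at most $\kappa$, the least eigenvalue of $U$ stays above any solution of $\dot u=-u^2-\kappa$ that starts below it. The focal radius is the first length at which $U$ ceases to be positive definite along some geodesic.

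**Proposition 2.1 (Dibble [7]).** *The convexity radius is the minimum of the focal radius and a quarter of the length of the shortest nontrivial closed geodesic.*

In particular, $d_p$ is convex along geodesics in $B(p,\rho_c)$. For $z\neq p$ and $q$ in this ball we therefore have
$$d_p(q)\ \ge\ d_p(z)-\langle v_{zp},v_{zq}\rangle\, d_M(z,q). \tag{2}$$

### 2.2 Centers

Define
$$\mu(b)=\max\Big\{\frac1{m+1},\ \frac{\ln(m+1)}{5(m+1)},\ \frac1{9+4\Lambda b}\Big\}.$$
The first term corresponds to Bohnenblust's bound for normed spaces [3]. The second improves on it for large $m$, and the third does not depend on $m$.

**Theorem 2.1.** *Let $\sigma\subset M$ be a nonempty finite set of diameter at most $b$, where $0<b<\rho_c/2$. Let $\overline B(o,r)$ be a smallest closed ball containing $\sigma$. Then $r\le(1-\mu(b))b$, and $o$ lies in every closed ball of radius at most $b$ that contains $\sigma$.*

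*Proof.* We may assume $0<r\le b$. Minimality and Carathéodory's theorem give points $x_1,\dots,x_N\in\sigma$ at distance $r$ from $o$, with $N\le m+1$, and weights $w_1\ge\dots\ge w_N>0$ of sum one, such that
$$\sum w_iv_i=0,\qquad v_i=v_{ox_i}.$$
Suppose $\sigma\subset\overline B(p,s)$ with $s\le b$ and $p\ne o$. Then $d_p(o)\le2b<\rho_c$. Averaging (2) with $z=o$ and $q=x_i$ gives $d_p(o)\le\sum w_id_p(x_i)\le s$. It remains to prove the three bounds on $r$.

*First bound.* Since $w_1\ge1/(m+1)$ and $\sum w_i\langle v_1,v_i\rangle=0$, some $j$ has $\langle v_1,v_j\rangle\le-1/m$. Then (2) gives $b\ge d_M(x_1,x_j)\ge r(1+1/m)$.

*Second bound.* Let $t\ge0$ be the largest number for which some point $z$ satisfies $d_M(z,x_i)\le b-t/i$ for all $i\le N$. We claim that $t\ge b/5$.

Suppose not, and put $u_i=v_{zx_i}$ for the indices at which equality holds. By maximality of $t$, some convex combination $\sum a_iu_i$ vanishes. Applying (2) to $x_i$ and $x_l$ in both orders gives
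$$\langle u_i,u_l\rangle\ge-\frac{t}{(b-t)\max(i,l)}\qquad(i\ne l).$$
The inequality $\sum_{i,l}a_ia_l/\max(i,l)\le4\sum a_i^2$ of [11, Chapter IX] now yields the contradiction
$$0=\Big|\sum a_iu_i\Big|^2\ge\Big(1-\frac{4t}{b-t}\Big)\sum a_i^2>0 .$$
This proves the claim. Averaging (2) at $o$ and using Chebyshev's sum inequality, we obtain
$$r\le\sum w_i\,d_M(z,x_i)\le b-\frac b5\sum\frac{w_i}{i}\le b-\frac b{5N}\sum_{i\le N}\frac1i\le b-\frac{b\ln(m+1)}{5(m+1)}.$$

*Third bound.* Take $j$ as in the first bound, and for $|h|\le r$ put
$$u(h)=d_M\big(\exp_o((r+h)v_1),\ \exp_o((r-h)v_j)\big).$$
Then $u\le2r<\rho_c$, and (2) gives $u(h)\ge r+|h|$. So $u$ is smooth.

Both endpoints move along unit speed geodesics. By the second variation formula, $u''$ is at most the minimum of $\int(|\dot X|^2+\Lambda^2|X|^2)$ over fields $X$ with prescribed end values of norm at most one. Hence
$$u''\le2\Lambda\coth(\Lambda u/2)\le 2\Lambda+4/r=:\tau .$$
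With $h=1/\tau\le r/4$ this gives
$$b\ge u(0)\ge\frac{u(h)+u(-h)}2-\frac{\tau h^2}2\ge r+\frac1{4\Lambda+8/r}.$$
If $r\ge8b/9$, it follows that $b-r\ge b/(9+4\Lambda b)$. If $r<8b/9$, the same bound is immediate. ∎

## 3 Geodesic complex

**Definition 1.** A finite set $P\subset M$ is an *$\varepsilon$-sample* if every point of $M$ is within geodesic distance $\varepsilon$ of $P$. The *intrinsic Rips complex* $\mathcal R^\alpha(P)$ is the flag complex whose edges are the pairs with $d_M\le\alpha$.

**Definition 2.** Let $M\subset\mathbb R^d$. The graph $G^\delta(P)$ joins $p,q\in P$ by an edge of length $|p-q|$ when $|p-q|\le\delta$. Let $d_G$ be its shortest path distance. The *geodesic complex* $\mathcal G^\alpha_\delta(P)$ is the flag complex whose edges are the pairs with $d_G\le\alpha$.

The passage from centers to homotopy type follows [14, 15, 18]. We give a short proof of the form we need.

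**Lemma 3.1.** *Let $P$ be an $\varepsilon$-sample, and let $(1-\mu(b))b+2\varepsilon<a\le b<\rho_c/2$. Every flag complex $X$ with $\mathcal R^a(P)\subseteq X\subseteq\mathcal R^b(P)$ is homotopy equivalent to $M$.*

*Proof.* Choose $\varepsilon'>\varepsilon$ with $(1-\mu(b))b+2\varepsilon'\le a$. For a simplex $\sigma$ of $X$, let $C_\sigma$ be the intersection of all closed balls of radius at most $b$ that contain its vertices. These sets are convex, hence contractible, and they increase with $\sigma$. So there is a map $f:X\to M$ with $f(\sigma)\subset C_\sigma$ for all $\sigma$.

A partition of unity subordinate to the balls $B(p,\varepsilon')$, $p\in P$, defines a map $h:M\to X$. We have $fh(x)\in\overline B(x,\varepsilon')$, so $fh$ is homotopic to the identity.

Let $X_\sigma$ be the full subcomplex on the sample points within $\varepsilon'$ of $C_\sigma$. It contains both $\sigma$ and $hf(\sigma)$. By Theorem 2.1, $C_\sigma$ contains a point $o$ within $(1-\mu(b))b$ of all its points. A sample point nearest to $o$ therefore belongs to $X_\sigma$ and is within $a$ of all its vertices. Thus $X_\sigma$ is a cone. By the carrier lemma, $hf$ is homotopic to the identity. ∎

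Taking $a=b=\alpha$ gives the first positive result.

**Theorem 3.1.** *If $P$ is an $\varepsilon$-sample, $\alpha<\rho_c/2$ and $\varepsilon<\mu(\alpha)\alpha/2$, then $\mathcal R^\alpha(P)\simeq M$. In particular, at these scales $\varepsilon<\alpha/(18+8\Lambda\alpha)$ suffices in every dimension.*

Now let $M\subset\mathbb R^d$ have reach $\rho$. For $4\varepsilon\le\delta\le\rho/4$ we have, on $P$,
$$\Big(1+\frac{\delta^2}{20\rho^2}\Big)^{-1}d_M\ \le\ d_G\ \le\ \Big(1+\frac{4\varepsilon}\delta\Big)d_M. \tag{3}$$
The upper bound is from Bernstein et al. [2]. The lower bound follows by applying the inequality $d_M(p,q)\le2\rho\arcsin(|p-q|/2\rho)$ of [4] to each edge.

**Theorem 3.2.** *Let $P$ be an $\varepsilon$-sample of $M\subset\mathbb R^d$, with $\delta\le\rho/4$ and $\alpha\le\rho_c/3$. Then $\mathcal G^\alpha_\delta(P)\simeq M$ provided that*
$$\frac{4\varepsilon}{\delta}+\frac{\delta^2}{20\rho^2}+\frac{2\varepsilon}\alpha\ \le\ \max\Big\{\frac1{m+1},\ \frac{\ln(m+1)}{5(m+1)},\ \frac1{9+6\alpha/\rho}\Big\}.$$

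*Proof.* The hypothesis implies $4\varepsilon<\delta$. Put $a=\alpha/(1+4\varepsilon/\delta)$ and $b=\alpha(1+\delta^2/20\rho^2)<\rho_c/2$. By (3), the complex lies between $\mathcal R^a(P)$ and $\mathcal R^b(P)$.

We may take $\Lambda=\sqrt2/\rho$ by [6, Proposition 2.1]. Then $4\Lambda b\le6\alpha/\rho$, so the right side of the hypothesis is at most $\mu(b)$. Hence $(1-\mu(b))b+2\varepsilon\le\alpha(1-4\varepsilon/\delta)<a$, and Lemma 3.1 applies. ∎

## 4 Right-angled simplices

The positive orthant of a high dimensional unit sphere has circumradius almost equal to its diameter $\pi/2$. We place a copy of it, slightly deformed, in a manifold of large convexity radius. The idea of surrounding a positively curved region by strong negative curvature is due to Gulliver [10], who applied it to a ball. Here the region is nearly a simplex, and we must also control how much negative curvature is used.

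In this section $c$ and $C$ denote positive absolute constants, independent of the dimension. The parameter $\eta$ is smaller than an absolute constant.

**Theorem 4.1.** *Let $m=2k\ge4$ and $R\ge10$. There is a smooth metric on $S^m$ with $\rho_c\ge R$ and with curvature at least $-C\eta^{-2}\ln^2(1/\eta)$ that has points $o,x_1,\dots,x_m,x_1',\dots,x_k'$ with the following properties.*

1. *All distances $d_M(x_i,x_j)$, $i\neq j$, have a common value $D\in[1,2]$. For distinct $i,j,l$ we have $0\le\langle v_{x_ix_j},v_{x_ix_l}\rangle\le8\eta$.*
2. *The vectors $v_{ox_i}$ are orthonormal, and $D-C\eta\ln(1/\eta)\le d_M(o,x_i)\le2$.*
3. *Among $x_1,\dots,x_k,x_1',\dots,x_k'$, the distances $d_M(x_i,x_i')$ exceed $D$ and all others equal $D$.*

### 4.1 A perturbed sphere

Fix a smooth even function $\chi$ that equals $1$ on $[0,\frac12]$, is nonincreasing on $[0,\infty)$, and vanishes on $[1,\infty)$. Put $s=\sqrt\eta$ and
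$$\beta(y)=\frac{\eta\,\chi(y)}{\sqrt{y^2+\eta}},\qquad F(y)=y+\beta(y),\qquad V(y)=1+y^2-2\int_y^\infty\beta .$$
Then $0\le\beta\le s$, $\int\beta\le C\eta\ln(1/\eta)$ and $dV/dy=2F$. On $\mathbb R\times S^{m-1}$, with coordinates $(y,\omega)$, consider
$$g_0=V^{-2}dy^2+V^{-1}g_{S^{m-1}}.$$
If $\beta$ were zero, this would be the unit sphere, with $y$ the cotangent of the distance from a pole.

The tangential and radial curvatures are $V-F^2$ and $V-F^2+V\,d\beta/dy$. Near each end they are equal and constant, so adding two poles gives a smooth metric on $S^m$. Let $o$ be the pole $y=+\infty$.

As $\eta\to0$, we have $V-F^2\to1$ uniformly and $|V\,d\beta/dy|\le 2/(3\sqrt3)+C\eta$. Thus all curvatures lie in $[\frac12,\frac32]$. By Klingenberg's injectivity radius estimate for strictly quarter-pinched manifolds, $g_0$ has convexity radius greater than $1$.

A nonradial unit speed geodesic projects to a great circle of $S^{m-1}$. Let $\vartheta$ be the angle swept, and let primes in this subsection denote derivatives in $\vartheta$. For a constant $L>0$, the geodesic equations read
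$$\dot\vartheta=LV,\qquad L^2(y'^2+V)=1,\qquad y''+y=-\beta(y).$$
If the geodesic starts at $(y_0,\omega_0)$, the last equation integrates to
$$y'\sin\vartheta=y\cos\vartheta-E,\qquad E=y_0+\int_0^\vartheta\beta(y(\phi))\sin\phi\,d\phi . \tag{4}$$

Let $\omega_-$ be the coordinatewise negative part of $\omega\in\mathbb R^m$. Define the open set
$$Q=\{\,y>\eta/2,\ |\omega_-|<\eta(1+y)/200\,\}\cup\{o\}.$$

**Lemma 4.1.** *Along every $g_0$-geodesic segment contained in $Q$, we have $U\ge\eta/160$.*

*Proof.* By continuity we may assume that the segment is nonradial. Since $y>0$, (4) shows that $\vartheta$ never reaches $\pi$.

The geodesic lies in a totally geodesic surface of revolution. The Jacobi fields normal to this surface that vanish at the start come from rotations. They are parallel fields multiplied by $V^{-1/2}\sin\vartheta$. The one tangent to the surface has length proportional to $V^{-1/2}Y$, where $Y''+(dF/dy)Y=0$ and $Y(0)=0$. As $dF/dy\le1$ for $y>0$, Sturm comparison gives $Y'/Y\ge\cot\vartheta$. Therefore, by (4),
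$$U\ge L(V\cot\vartheta-Fy')=\frac{L\,B}{\sin\vartheta},\qquad B=(V-Fy)\cos\vartheta+FE .$$
Put $W=1+y_0+y$. Again by (4), $\sin\vartheta/L\le|y'|\sin\vartheta+V^{1/2}\le2W$. It suffices to show that $B\ge\eta W/80$. We note that
$$\tfrac12\le V-Fy\le1,\qquad FE\ge yy_0\ge\tfrac\eta4(y+y_0),\qquad \cos\vartheta\ge-|(\omega_0)_-|-|\omega_-|\ge-\tfrac{\eta W}{100}.$$
If $\vartheta\le\pi/3$, the first two bounds give $B\ge\eta W/4$. If $\vartheta>\pi/3$, it is enough to prove $FE\ge\eta W/44$, because $\frac1{44}-\frac1{100}>\frac1{80}$. This follows from the second bound when $y+y_0\ge\frac1{10}$.

Suppose then that $y+y_0<\frac1{10}$. The third bound gives $\vartheta\le2\pi/3$. Solving the boundary value problem for $y''+y=-\beta$, with $\beta\le s$ and $\pi/3<\vartheta\le2\pi/3$, shows that $y(\phi)\le2(y_0+y+s)\le\frac12$ on $[0,\vartheta]$. Consequently
$$E\ge y_0+\frac{\eta}{6(y_0+y+s)},\qquad F\ge y+\frac{s^2}{y+s}\ge\frac{y+s}2 .$$
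So $FE\ge\eta/2$ if $y_0\ge s$, and $FE\ge\eta/24$ if $y_0<s$. Both values exceed $\eta W/44$. ∎

We next choose a convex body in $Q$. Let $\Gamma$ be a convex, positively homogeneous function on $\mathbb R^m$, smooth away from $0$, such that
$$\eta^{-2}|\omega_-|\le\Gamma(\omega)\le\eta^{-2}|\omega_-|+\eta\qquad(|\omega|=1).$$
It is obtained by averaging $\eta^{-2}|\omega_-|$ over small rotations and adding a small multiple of $|\omega|$. Put
$$K=\{y\ge\eta+\Gamma(\omega)\}\cup\{o\},\qquad \ell=\eta/10^4,\qquad \nu=\eta^{10},$$
and let $t$ be the $g_0$-distance from $K$.

**Lemma 4.2.** *Any two points of $K$ are joined by a minimizing $g_0$-geodesic in $K$, and $\{t\le10\ell\}\subset Q$. On $\{0<t<\frac14\}$ the function $t$ is smooth, and its level sets have principal curvatures in $[\nu-2t,\,1/t]$.*

*Proof.* Let $q=\eta+\Gamma(\omega)-y$. Convexity of $\Gamma$ gives $q''+q\ge\eta$ along nonradial geodesics. A minimizing geodesic sweeps the angle between the directions of its endpoints. If this angle is less than $\pi$ and the endpoints lie in $K$, the maximum principle keeps the geodesic in $K$. The remaining pairs are limits of these.

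The map $V^{-1/2}\omega$ into $\mathbb R^m$ is 1-Lipschitz, because $F^2\le V$. On $K$ its negative part has norm at most $2\eta^2$. So on $\{t\le10\ell\}$ we have $y>\eta/2$ and $|\omega_-|\le(2\eta^2+10\ell)(1+y)$. This set therefore lies in $Q$.

On $\partial K$ we have $\frac12\le V\le C\eta^{-4}$ and $|\nabla\Gamma|\le2\eta^{-2}$, so $|dq|\le C\eta^{-4}$. A unit speed geodesic tangent to $\partial K$ has $|y'|\le2\eta^{-2}$ there, so $\ddot q=\dot\vartheta^2q''\ge c\eta^5$. Hence the principal curvatures of $\partial K$ are at least $c\eta^9\ge\nu$.

Nearest points in $K$ are unique for $t<\frac14$, since $K$ is convex and balls of that radius are strictly convex. Riccati comparison with curvatures in $[0,\frac32]$ excludes focal points of $\partial K$ in this range and gives the stated bounds. ∎

### 4.2 A negatively curved collar

Let $\lambda=C_1\eta^{-1}\ln(1/\eta)$, where $C_1$ is a large absolute constant, and let $t_1=\pi/(2\lambda)$. Choose $t_*<t_1$ so that $T=1/\cos(\lambda t_*)$ is large in terms of $m$, $\eta$ and $R$. Define $\varphi$ on $[0,t_*]$ by $\varphi(0)=0$ and
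$$\varphi'(t)=\big(1-\chi(\lambda^2t/\nu)\big)\,\lambda\tan\lambda t .$$
On this interval $\cos\lambda t\le e^{-\varphi}\le1.01\cos\lambda t$.

Continue $\varphi$ smoothly, with $0\le\varphi'\le2\lambda T$ and $|\varphi''|\le2\lambda^2T^2$, so that it is convex up to $2t_1$ and constant from $3t_1$ on. Convexity gives $\varphi\ge T/2$ for $t\ge3t_1/2$. Our manifold is
$$M=(S^m,g),\qquad g=e^{2\varphi(t)}g_0 .$$
The metric is smooth and equals $g_0$ near $K$.

For a plane with $g_0$-orthonormal basis $X,Y$, put $p=dt(X)^2+dt(Y)^2\in[0,1]$. Its curvature is
$$\sec_g=e^{-2\varphi}\Big[\sec_{g_0}-\varphi'\big(\nabla^2t(X,X)+\nabla^2t(Y,Y)\big)-p\varphi''-(1-p)\varphi'^2\Big].$$
Lemma 4.2 and the bounds on $\varphi$ give $\sec_g\ge-C\lambda^2$ everywhere. They also give
$$\sec_g\le e^{-2\varphi}\Big[\tfrac32+4t\varphi'-\min(\varphi'',\varphi'^2)\Big].$$
It follows that
$$\sec_g\le4\ \text{ everywhere},\qquad \sec_g\le-\lambda^2/9\ \text{ on }\{t_1/3\le t\le t_*\},\qquad \sec_g\le R^{-2}\ \text{ on }\{t\ge t_*\}. \tag{5}$$
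For the last bound, the upper estimate is $O(1/T)$ on $[t_*,2t_1]$ and $O(\lambda^2T^2e^{-T})$ beyond. The $g$-width of the middle region in (5) tends to infinity with $T$, so we may assume that it exceeds $R$.

Let $Z=\{0<t\le t_1/3\}$.

**Lemma 4.3.** *The level sets of $t$ with $0<t\le2t_1$ are strictly convex for $g$. Every $g$-geodesic arc in $Z$ has length at most $\ell$.*

*Proof.* For $g$, the principal curvatures of these level sets are at least $e^{-\varphi}(\nu-2t+\varphi')$, which is positive. Let $\tau=\int_0^te^{\varphi}$ be the $g$-distance from $K$. On $Z$ we have $\tau\le1/\lambda$, and the principal curvatures are at least $c(\nu+\lambda^2\tau)$. So a unit speed geodesic in $Z$ satisfies
$$\ddot\tau\ge c(\nu+\lambda^2\tau)(1-\dot\tau^2).$$
In particular $\dot\tau$ is nondecreasing, and the parts with $|\dot\tau|\ge\frac12$ have total length at most $4/\lambda$.

On the remaining interval, $w=\nu+\lambda^2\tau$ satisfies $\ddot w\ge c\lambda^2w$ and $\nu\le w\le2\lambda$. That interval therefore has length at most $C\lambda^{-1}\ln(\lambda/\nu)$. For small $\eta$ the total is at most $C\eta/C_1$. We fix $C_1$ so that this is at most $\ell$ and $1/\lambda\le\ell$. ∎

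**Lemma 4.4.** *The convexity radius of $M$ is at least $R$.*

*Proof.* We check the two quantities in Proposition 2.1.

*Focal radius.* Take a geodesic of length at most $R$. If it misses $K\cup Z$, it meets only curvatures at most $R^{-2}$, so $U>0$ along it.

Otherwise it stays in $\{t\le t_*\}$. By Lemma 4.3, $t$ has no positive interior local maximum along it. So it passes in order through the negatively curved region, $Z$, $K$, $Z$, and the negatively curved region again. Some of these stages may be absent.

In the first stage $U\ge\lambda/3$, by (5). In the second, which has length at most $\ell$ and curvature at most $4$, comparison gives
$$U\ge\frac1{3/\lambda+2\ell}\ge\frac1{5\ell}.$$
The same bound holds if the geodesic starts in $Z$.

If the geodesic now enters $K$, prolong its part in $K$ backwards by $10\ell$ as a $g_0$-geodesic. The prolonged segment lies in $Q$, by Lemma 4.2. Its shape operator $U_0$ is at most $1/(10\ell)$ at the entry point, because $g_0$ has positive curvature. Inside $K$ the operators $U$ and $U_0$ solve the same equation. Hence $U\ge U_0\ge\eta/160$ there, by Lemma 4.1. If the geodesic starts in $K$, that lemma applies directly.

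During the second passage through $Z$, the bound drops by at most $5\ell<\eta/160$. In the last stage, negative curvature keeps $U$ positive.

*Closed geodesics.* Suppose that a closed geodesic has length less than $4R$. It cannot lie in $K$, since every complete $g_0$-geodesic leaves $\{y>0\}$. By Lemma 4.3, the maximum of $t$ on it must exceed $2t_1$.

For large $T$ it then stays in $\{t\ge3t_1/2\}$. So its $g_0$-length is at most $4Re^{-T/2}$, while its $g_0$-curvature is at most $|d\varphi|\le2\lambda T$. But a closed curve of small $g_0$-length $l$ has curvature at least $c/l$ at a point farthest from any one of its points. This is a contradiction for large $T$. ∎

*Proof of Theorem 4.1.* The bounds on curvature and on $\rho_c$ have been proved. Let $e_1,\dots,e_m$ be the standard basis, and put $x_i=(3\eta,e_i)$. These points are interior to $K$. The minimizing $g_0$-geodesics in $K$ are shorter than $\rho_c$, so they also minimize for $g$. We may therefore compute with $g_0$.

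By symmetry, the distances $d_M(x_i,x_j)$ have a common value $D$. Since $V\le1+y^2$, comparison with the round metric gives $D\ge1$. Moreover,
$$D\le\frac\pi2V(3\eta)^{-1/2}\le\frac\pi2+C\eta\ln\frac1\eta,\qquad d_M(o,x_i)=\int_{3\eta}^\infty\frac{dy}V\in\Big[\frac\pi2-3\eta,\,2\Big].$$
The directions at $o$ are the vectors $e_i$. This proves property 2.

The geodesic from $x_i$ to $x_j$ sweeps the angle $\pi/2$. By (4), $|y'|\le3\eta+s\le2s$ at its ends. The vectors $v_{x_ix_j}$, $j\ne i$, have mutually orthogonal angular parts and a common radial part, of length $L|y'|\le\sqrt{8\eta}$. This proves property 1.

Finally, put $x_i'=(3\eta,\ e_{k+i}\cos\psi-e_i\sin\psi)$, with $\psi>0$ so small that $x_i'\in K$. The $g_0$-distance between two points on one level of $y$ is a strictly increasing function of the angle between them. This gives property 3. ∎

## 5 Spurious homology

Homology in this section has coefficients in $\mathbb Z_2$. Since $H_{k-1}(S^{2k})=0$ for $k\ge2$, any nonzero class in that degree is spurious. Our cycles are boundaries of cross-polytopes. Detecting one by a facet that lies in no larger simplex is a standard device; see Kahle [13].

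### 5.1 Exact distances

**Theorem 5.1.** *There are absolute constants $C$ and $\Lambda_0$ with the following property. For all $k\ge2$, $\Lambda\ge\Lambda_0$ and $R>0$, there is a metric on $S^{2k}$ with curvature at least $-\Lambda^2$ and $\rho_c\ge R$ that has an $\varepsilon$-sample $P$ with*
$$\varepsilon\le C\Big(\frac1{\sqrt k}+\frac{\ln^2\Lambda}{\Lambda}\Big)\qquad\text{and}\qquad H_{k-1}(\mathcal R^1(P))\ne0 .$$

*Proof.* Apply Theorem 4.1 with $\eta$ a large constant multiple of $\Lambda^{-1}\ln\Lambda$, and with convexity radius at least $\max(2R,10)$. We work at scale $D\in[1,2]$ and rescale at the end.

Let $N$ be the set of points within $D$ of all of $x_1,\dots,x_k$. For $z\in N$ we have $d_M(o,z)\le4$. Averaging (2) at $o$ gives
$$\max_{i\le k}d_M(z,x_i)\ge D-\varepsilon_0,\qquad \varepsilon_0=C\eta\ln(1/\eta)+4/\sqrt k .$$
Prolonging the geodesic from a farthest $x_i$ through $z$, we leave $N$ within distance $2\varepsilon_0$ of $z$. So $M\setminus N$ contains a finite $3\varepsilon_0$-sample of $M$. Let $P$ consist of this sample and the points $x_i,x_i'$ with $i\le k$.

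Then $P\cap N=\{x_1,\dots,x_k\}$, so this set is a maximal simplex of $\mathcal R^D(P)$. The $2^k$ simplices that pick one point from each pair $\{x_i,x_i'\}$ form a cycle. It contains a maximal simplex, so it is not a boundary. ∎

For $k\ge\Lambda^2$, this matches the dimension-free condition of Theorem 3.1 up to a factor $O(\ln^2\Lambda)$.

### 5.2 Graph distances

The samples in (1) are too dense to have holes like $N$. We use instead the stretch of the graph metric, which can be kept away from $1$ uniformly in the dimension.

**Lemma 5.1.** *For every $A\ge4$ there is $\zeta\in(0,\frac12)$, depending only on $A$, with the following property. For every $M\subset\mathbb R^d$ and all sufficiently small $\varepsilon$, with $\delta=A\varepsilon$, there is an $\varepsilon$-sample $P_0$ such that every path from $p$ to $q$ in $G^\delta(P_0)$ has length at least $(1+2\zeta)d_M(p,q)-4\delta$.*

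*Proof.* For small $\varepsilon$, balls of radius at most $4\delta$ have their Euclidean volumes up to a factor $2$. At this scale, geodesic and Euclidean distances have ratio tending to $1$.

Start with a maximal $\varepsilon/2$-separated set. Move its points one at a time, each point $n$ to a position in $B(n,\varepsilon/8)$. We require the new position to be farther than $\xi\varepsilon$ from every line through two previously placed points within Euclidean distance $3\delta$ of $n$.

A packing argument bounds the number of these lines by $16(16A)^{2m}$. The part of $B(n,\varepsilon/8)$ excluded by one line is covered by at most $1/\xi$ balls of radius $4\xi\varepsilon$. So the excluded fraction of the volume is at most
$$64\,\xi^{-1}(8192A^2\xi)^m.$$
For a small $\xi=\xi(A)$, this is less than $1$ for all $m\ge2$. The construction therefore succeeds and yields an $\varepsilon$-sample $P_0$.

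Let $p,q,r$ be distinct consecutive vertices of a path. Their triangle has sides in $[\varepsilon/5,2A\varepsilon]$ and a height of at least $\xi\varepsilon$. After scaling by $1/\varepsilon$, such triangles form a compact family of nondegenerate triangles that depends only on $A$. Hence, for some $\zeta=\zeta(A)$,
$$|p-q|+|q-r|\ge(1+3\zeta)|p-r|\ge(1+2\zeta)d_M(p,r).$$
This also holds if $r=p$. Grouping the edges of a path in pairs, with at most one left over, proves the lemma. ∎

**Theorem 5.2.** *For every $A\ge4$ there is $k\ge2$ such that, for every $R>0$, there are a smooth manifold $M\subset\mathbb R^d$ diffeomorphic to $S^{2k}$ and a scale $0<\alpha\le\rho_c/R$ with the following property. For all sufficiently small $\varepsilon$, some $\varepsilon$-sample $P$ of $M$ has*
$$H_{k-1}\big(\mathcal G^\alpha_{A\varepsilon}(P)\big)\ne0 .$$
*For $R\ge5$ and small $\varepsilon$, these parameters satisfy (1).*

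*Proof.* Take $\zeta$ from Lemma 5.1. Choose $k\ge9$ and $\eta$ so that $\theta=8\eta$ satisfies
$$\sqrt{\theta+1/(k-1)}\le\zeta/16 .$$
In particular $\theta<1/10$. Take $M$ from Theorem 4.1 with $\rho_c\ge\max(2R,10)$, and embed it isometrically by Nash's theorem. Put $\alpha=D$ and $\delta=A\varepsilon$. From now on $M$ is fixed, and $o(1)$ refers to $\varepsilon\to0$.

The geodesics $[x_i,x_j]$ with $|i-j|\notin\{0,k\}$ will be called *roads*. Let $P$ consist of $P_0$ and, on each road, a chain of points with spacing at most $\delta$ that includes the ends. The ends of a road then have $d_G\le D$. So the $2^k$ simplices that pick one point from each pair $\{x_i,x_{k+i}\}$ form a cycle $\Sigma$ in $\mathcal G^D_\delta(P)$. We construct a cocycle that is nonzero on $\Sigma$.

*Step 1: the roads are separated.* Suppose that $x_j$ is not an end of a given road. Then $d_{x_j}$ is convex along the road, equals $D$ at both ends, and has slope at most $\theta$ in absolute value there. So it is $\theta$-Lipschitz along the road, and it exceeds $D/2$ on it.

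Let $y$ be at distance $t>0$ from $\{x_1,\dots,x_{2k}\}$. We claim that at most one road passes within $t/4$ of $y$. Otherwise take points $z,z'$ within $t/4$ of $y$ on two different roads, and let $x_j$ be an end of the first road but not of the second. Then $d_{x_j}(z)\le D-3t/4$. The point $z'$ is within $5t/4$ of an end of its road, so $d_{x_j}(z')\ge D-t/8$. This contradicts $d_M(z,z')\le t/2$.

*Step 2: a lower bound for graph distances.* Let $\pi$ be a shortest path from $p$ to $q$ in $G^\delta(P)$, of length $|\pi|\le D$. Let $\phi$ be $(1+\zeta)$-Lipschitz on $M$ and 1-Lipschitz on every road that contains a vertex of $\pi$. We claim that, uniformly,
$$|\phi(p)-\phi(q)|\le|\pi|+o(1). \tag{6}$$

Cut $\pi$ at its vertices on roads. By Lemma 5.1, a piece with ends $h,h'$ has length at least $(1+2\zeta)d_M(h,h')-12\delta$. By (3), its length is also at least $(1-o(1))d_M(h,h')$. There are four kinds of pieces.

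- On the first and last pieces, the change of $\phi$ exceeds the length by at most $12\delta$.
- If $d_M(h,h')\ge12\delta/\zeta$, the change of $\phi$ is at most the length.
- If $h$ and $h'$ lie on a common road, the change is at most $1+o(1)$ times the length.
- Every other piece has both ends within $60\delta/\zeta$ of one point $x_i$, by Step 1. Since $\pi$ is shortest and $d_G\le2d_M$, its part between the first and last visits to such a ball has length $O(\delta)$. These pieces together change $\phi$ by $O(\delta)$.

Summing proves (6).

*Step 3: test functions.* Let $S_j$ be the union of the roads that end at $x_j$, and put
$$\phi_j=d_{x_j}+\zeta\,d_M(\cdot,S_j).$$
The second term vanishes on the roads in $S_j$. On the other roads, $\phi_j$ has Lipschitz constant at most $\theta+\zeta<1$. So (6) applies to $\phi_j$ for every such path $\pi$.

Let $y$ be within distance $4$ of $x_1$. Let $x_i$ be a nearest point to $y$ among $x_1,\dots,x_{2k}$, at distance $t$. Take averages over $j\in\{1,\dots,k\}\setminus\{i\}$. The average of the vectors $v_{x_ix_j}$ has norm at most $\zeta/16$. By (2), the average of $d_{x_j}(y)$ is therefore at least $D-\zeta t/16$. By Step 1, $d_M(y,S_j)\ge t/4$ for all but two values of $j$. Since $k\ge9$, we obtain
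$$\operatorname*{avg}_{j\le k,\ j\ne i}\ \phi_j(y)\ \ge\ D+\zeta t/8 . \tag{7}$$

*Step 4: the cocycle.* Let $N_i=B(x_i,\zeta D/10)$ for $i\le k$. Call a simplex $\{y_1,\dots,y_k\}$ of $\mathcal G^D_\delta(P)$ *marked* if $y_i\in N_i$ for every $i$. We first show that a marked simplex has $d_M(y_i,x_i)=o(1)$ for all $i$.

Let $\pi$ be a shortest path from $y_i$ to $y_j$. Suppose that it has no vertex on $[x_i,x_j]$. Then (6) applies to the function defined like $\phi_j$, but using only the other roads that end at $x_j$. This function vanishes at $x_j$ and is at least $D+\zeta D/2$ at $x_i$. Hence $|\pi|\ge D+\zeta D/5-o(1)$, which is impossible.

So $\pi$ has a vertex $z\in[x_i,x_j]$, and $\phi_i(z)+\phi_j(z)=D$. Applying (6) to the two parts of $\pi$ gives
$$\phi_j(y_i)+\phi_i(y_j)\le2D+o(1).$$
Averaging over all pairs and using (7), we get $\sum_i d_M(y_i,x_i)=o(1)$.

Now let $y$ be a further vertex adjacent to all vertices of a marked simplex. By (6),
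$$\phi_j(y)\le\phi_j(y_j)+D+o(1)=D+o(1)\qquad(j\le k).$$
By (7), $y$ is within $o(1)$ of some $x_i$. We cannot have $i=k+j$, because $\phi_j(x_{k+j})\ge D+\zeta D/2$. Thus, for small $\varepsilon$, $y$ lies in one of $N_1,\dots,N_k$.

It follows that every $k$-simplex has either no marked facet or exactly two. The indicator function of the marked simplices is therefore a cocycle. Exactly one simplex of $\Sigma$ is marked, so $\Sigma$ is not a boundary. ∎

## 6 Discussions

**Persistence:** The samples of Theorem 5.2 satisfy (1). By the result of Dey and Li, the class of $\Sigma$ therefore dies in $\mathcal G^{40\alpha/9}_\delta(P)$, so the second complex does remove a false class. Our examples have $\alpha$ much larger than $\delta$. They say nothing against the algorithm in [6], which uses a pair and takes $\alpha$ comparable to $\delta$.

**Dimension:** Consider the largest ratio $\varepsilon/\alpha$ below which $\mathcal R^\alpha(P)\simeq M$ is guaranteed for all $m$-manifolds and all $\alpha<\rho_c/2$. By Theorem 3.1, it is at least a constant times $\log m/m$. By Theorem 5.1 with $\Lambda$ large, it is at most a constant times $m^{-1/2}$ for even $m$. We have not determined its order.

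**Curvature and reach:** The dimension-free bounds of Theorems 3.1 and 5.1 differ by a factor of order $\log^2(\Lambda\alpha)$, and we do not know how much of this factor is real. The near optimality is in terms of curvature. We embedded the examples without controlling their reach, so we do not claim that the term $1/(9+6\alpha/\rho)$ in Theorem 3.2 is nearly optimal.

## References

[1] D. Attali, A. Lieutier and D. Salinas. Vietoris–Rips complexes also provide topologically correct reconstructions of sampled shapes. *Comput. Geom.* 46 (2013).

[2] M. Bernstein, V. de Silva, J. Langford and J. Tenenbaum. Graph approximations to geodesics on embedded manifolds. Technical report, Stanford University, 2000.

[3] F. Bohnenblust. Convex regions and projections in Minkowski spaces. *Ann. of Math.* 39 (1938).

[4] J.-D. Boissonnat, A. Lieutier and M. Wintraecken. The reach, metric distortion, geodesic convexity and the variation of tangent spaces. *J. Appl. Comput. Topol.* 3 (2019).

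[5] F. Chazal and S. Oudot. Towards persistence-based reconstruction in Euclidean spaces. *Proc. 24th Sympos. Comput. Geom.*, 2008.

[6] T. K. Dey and K. Li. Topology from data via geodesic complexes. Technical report, The Ohio State University, 2009.

[7] J. Dibble. The convexity radius of a Riemannian manifold. arXiv:1412.0341.

[8] J.-H. Eschenburg and E. Heintze. Comparison theory for Riccati equations. *Manuscripta Math.* 68 (1990).

[9] B. T. Fasy, R. Komendarczyk, S. Majhi and C. Wenk. On the reconstruction of geodesic subspaces of $\mathbb R^N$. *Internat. J. Comput. Geom. Appl.* 32 (2022).

[10] R. Gulliver. On the variety of manifolds without conjugate points. *Trans. Amer. Math. Soc.* 210 (1975), 185–201.

[11] G. H. Hardy, J. E. Littlewood and G. Pólya. *Inequalities*, 2nd ed. Cambridge University Press, 1952.

[12] J.-C. Hausmann. On the Vietoris–Rips complexes and a cohomology theory for metric spaces. *Ann. of Math. Stud.* 138 (1995).

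[13] M. Kahle. Topology of random clique complexes. *Discrete Math.* 309 (2009).

[14] R. Komendarczyk. Homotopy stability and Vietoris–Rips reconstruction for spaces with centers. arXiv:2612.46767.

[15] R. Komendarczyk, S. Majhi and W. Tran. Topological stability and Latschev-type reconstruction theorems for spaces of curvature bounded above. arXiv:2406.04259.

[16] U. Lang and V. Schroeder. Jung's theorem for Alexandrov spaces of curvature bounded above. *Ann. Global Anal. Geom.* 15 (1997).

[17] J. Latschev. Vietoris–Rips complexes of metric spaces near a closed Riemannian manifold. *Arch. Math.* 77 (2001).

[18] S. Majhi. Demystifying Latschev's theorem: manifold reconstruction from noisy data. arXiv:2305.17288.

[19] F. Mémoli and Q. Wang. Critical diameters and Vietoris–Rips filtrations. arXiv:2609.33009.
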